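# Parallel Proximal Decomposition with Self-Scaling Penalty Matrices: A Linear Rate that Depends Only on the Number of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We give two rules for updating the penalty matrix of a parallel prediction-correction method for minimizing $f(x)+g(y)$ subject to $m$ linear equations $Ax=y$. The functions are only assumed closed, proper and convex, and subproblems are solved exactly. If a saddle point exists and the subproblems are solvable, the primal-dual error in the current metric and the error in the Lagrangian value are $O(e^{-ck/m})$ after $k$ iterations, with an absolute constant $c>0$. The first rule is deterministic, and the bound holds at a computable record iterate. The second is randomized and changes the matrix by rank at most four; the bound holds in expectation at the last iterate. After a proximal regularization, solvability need not be assumed, and the Euclidean KKT residual decreases at a rate of the same form. No smoothness, strong convexity, error bound or estimate of the distance to a solution is used.

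**Keywords** Structured convex programming · Parallel splitting · Variable metric · Prediction-correction method · Linear convergence

**Mathematics Subject Classification** 90C25 · 65K05

## 1 Introduction

We study the problem

$$\min\ f(x)+g(y)\qquad\text{s.t.}\quad Ax=y, \tag{1.1}$$

where $f$ on $\mathbb R^n$ and $g$ on $\mathbb R^m$ are closed proper convex functions and $A\in\mathbb R^{m\times n}$. Its Lagrangian is $L(x,y,\lambda)=f(x)+g(y)+\langle\lambda,Ax-y\rangle$. The saddle points of $L$ form the zero set $\mathcal W^*$ of the maximal monotone KKT operator

$$T(x,y,\lambda)=\big(\partial f(x)+A^T\lambda,\ \partial g(y)-\lambda,\ y-Ax\big),$$

see [1]. We write $L^*$ for the saddle value.

Chen and Teboulle [2] and He [3] proposed methods that treat the two blocks simultaneously. Huang and Liu [4] combined these methods and allowed the penalty and proximal matrices to change at every iteration. Their aim was a parallel method that converges as well as the proximal point algorithm. They give no rule for choosing the matrices and no rate.

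For general convex data, splitting methods have sublinear guarantees of order $1/k$ [5, 6]. With scalar proximal steps, this order cannot be improved in high dimension [7]. Linear rates are known under strong convexity and smoothness [8] or under error bounds [9, 10], and their factors depend on the conditioning of the problem. Convergence with varying metrics is usually proved by keeping the metrics bounded and their changes summable [11, 12]. Recent work learns the scaling online [13].

This leaves a basic question about the freedom offered in [4]: can the penalty matrices be chosen so that the method converges linearly, whatever $f$ and $g$ are? We show that they can. An iteration of our methods solves six subproblems in two parallel batches. Let $H_k$ be the penalty matrix and put

$$E_k=\|y^k-y^*\|_{H_k}^2+\|\lambda^k-\lambda^*\|_{H_k^{-1}}^2 .$$

Assume that $\mathcal W^*\ne\emptyset$ and that subproblems are solved exactly. We prove the following.

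1. If the $x$-subproblems are solvable, then $E_k$ and the error in the Lagrangian value decrease like $e^{-ck/m}$, unless an exact solution is found. This holds along record iterates for a deterministic rule (Theorem 3.1). It holds in expectation for a randomized rule with $O(m^2)$ overhead per iteration (Theorem 3.2).
2. With a proximal regularization, and no solvability assumption, $O(m\log(2/\varepsilon))$ iterations give a Euclidean KKT residual of at most $\varepsilon\operatorname{dist}(w^0,\mathcal W^*)$, in mean square for the randomized rule (Theorem 4.1). With restarts the outputs converge to a saddle point, and do so linearly when $f$ and $g$ are semialgebraic (Corollary 4.1).

The constant $c$ does not depend on $f$, $g$, $A$ or $n$. To our knowledge, no earlier splitting method has such a rate for two arbitrary convex functions.

Outside splitting, the closest results concern cutting planes. Given a bound on the solution, these methods need about $m\log(1/\varepsilon)$ oracle calls [14, 15, 16]; see also [17]. Thus the order of the oracle count is not itself new. The new point is that an augmented Lagrangian iteration attains it by updating its penalty matrix, without storing cuts or knowing a radius. The ellipsoid method stores about as much as our methods, but takes $m^2\log(1/\varepsilon)$ steps.

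Our determinant argument is borrowed from space dilation and rescaling methods [18, 19]. Stetsyuk [20] used pairs of cuts to change the metric.

Section 2 describes the algorithms, and Sect. 3 proves their rates. Section 4 derives Euclidean bounds, and Sect. 5 discusses the limits of the results.

**Notation** The norm $\|\cdot\|$ is Euclidean, $\|v\|_H^2=v^THv$, and $\|\cdot\|_F$ is the Frobenius norm. The coordinate vectors of $\mathbb R^m$ are $e_1,\dots,e_m$. We put $\hat v=v/\|v\|$ for $v\ne0$, and $\hat 0=e_1$. Throughout, $\kappa=10^{-4}$.

## 2 Motivation and Algorithms

The state of both methods includes a pair $(y,\lambda)$ and an invertible $m\times m$ matrix $B$. The penalty matrix is $H=(BB^T)^{-1}$. For a shift $\xi\in\mathbb R^m$, consider the independent subproblems

$$x(\xi)\in\arg\min_x\Big\{f(x)+\langle\lambda,Ax\rangle+\tfrac12\|Ax-y-B\xi\|_H^2\Big\}, \tag{2.1}$$

$$z(\xi)=\arg\min_z\Big\{g(z)-\langle\lambda,z\rangle+\tfrac12\|z-y-B\xi\|_H^2\Big\}. \tag{2.2}$$

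Until the end of Sect. 3, we assume that $\mathcal W^*\neq\emptyset$ and that (2.1) always has a solution. The latter holds, for example, if $f$ is strongly convex, if its domain is bounded, or if $A$ has full column rank. We record the answers in scaled form:

$$X(\xi)=B^{-1}(Ax(\xi)-y),\qquad Y(\xi)=B^{-1}(z(\xi)-y).$$

**Proximal step.** Compute $\tilde x=x(0)$ and $\tilde y=z(0)$. The multipliers

$$\mu=\lambda+H(A\tilde x-y),\qquad \nu=\lambda-H(\tilde y-y)$$

satisfy $-A^T\mu\in\partial f(\tilde x)$ and $\nu\in\partial g(\tilde y)$. With $X_0=X(0)$ and $Y_0=Y(0)$, put

$$r=X_0+Y_0,\qquad s=Y_0-X_0,\qquad \rho=\big(\|X_0\|^2+\|Y_0\|^2\big)^{1/2}.$$

Then

$$2\rho^2=\|r\|^2+\|s\|^2=\|\mu-\nu\|_{H^{-1}}^2+\|A\tilde x-\tilde y\|_H^2. \tag{2.3}$$

In particular, $(\tilde x,y,\lambda)\in\mathcal W^*$ if $\rho=0$.

Spingarn's decomposition method [21] would now set

$$y^+=\tfrac12(A\tilde x+\tilde y)=y+\tfrac12Br,\qquad \lambda^+=\lambda+\tfrac12H(A\tilde x-\tilde y)=\lambda-\tfrac12B^{-T}s. \tag{2.4}$$

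This reduces the squared error by at least $\rho^2/2$, which is of little use when $\rho$ is small compared with the error. In that case, nearby subproblems reveal how the metric should change.

**Probing step along a unit vector $\theta$.** Put $t=16\rho$, and solve (2.1) and (2.2) for $\xi=\pm t\theta$. Form the differences

$$a=\frac{X(t\theta)+X(-t\theta)-2X_0}{t},\qquad b=\frac{Y(t\theta)+Y(-t\theta)-2Y_0}{t},$$

$$h=\frac{X(t\theta)-X(-t\theta)+Y(t\theta)-Y(-t\theta)}{2t}-\theta,$$

and the matrices

$$\begin{aligned}\Gamma_1&=(\theta-h)(\theta-h)^T-\tfrac13(a+b)(a+b)^T-\tfrac1{16}\hat r\hat r^T,\\ \Gamma_2&=(\theta+h)(\theta+h)^T-\tfrac13(a-b)(a-b)^T-\tfrac1{16}\hat s\hat s^T.\end{aligned} \tag{2.5}$$

Lemma 3.2 shows that these two quadratic forms, evaluated at the scaled primal and dual errors, have sum at most $2000\rho^2$. Yet their traces have sum greater than $1/2$. We can therefore enlarge the determinant of the error metric by a fixed factor, and pay for it with the decrease from the correction. The first algorithm does this directly.

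**Algorithm 2.1**

*Step 0.* Choose $y^0,\lambda^0$ and an invertible $B_0$. Set $P_0=I$ and $k=0$.

*Step 1 (proximal step).* Perform the proximal step at $(y^k,\lambda^k,B_k)$. Stop if $\rho=0$.

*Step 2 (probing step).* Let $\alpha_k$ be the smallest diagonal entry of the diagonal matrix $P_k$. Probe along the corresponding coordinate vector $\theta$.

*Step 3 (direction step).* With $W=\alpha_kP_k^{-1}$, set

$$y^{k+1}=y^k+\tfrac12B_kWr,\qquad \lambda^{k+1}=\lambda^k-\tfrac12B_k^{-T}Ws.$$

*Step 4 (scaling step).* Factor $P_k+\kappa\alpha_k\Gamma_i=C_iC_i^T$ for $i=1,2$. Take a singular value decomposition $C_1^TC_2=O_1P_{k+1}O_2^T$, and set

$$M=C_2O_2P_{k+1}^{-1/2},\qquad B_{k+1}=B_kM.$$

Increase $k$ and return to Step 1.

Step 4 is the factorization used to compute the Nesterov–Todd scaling [22], and costs $O(m^3)$ operations. The second algorithm avoids it by choosing the probing directions at random.

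**Algorithm 2.2**

*Step 0.* Choose $y^0,\lambda^0$, an invertible $B_0$ and a unit vector $\theta_0$. Set $k=0$.

*Step 1 (proximal step).* Proceed as in Algorithm 2.1.

*Step 2 (probing step).* Probe along $\theta=\theta_k$.

*Step 3 (direction step).* Define $(y^{k+1},\lambda^{k+1})$ by (2.4).

*Step 4 (scaling step).* Set

$$S=\theta h^T+h\theta^T+\tfrac13(ab^T+ba^T),\qquad M=I+\tfrac\kappa2S,\qquad B_{k+1}=B_kM.$$

Draw $\theta_{k+1}$ from the following distribution, increase $k$, and return to Step 1.

| $\theta_{k+1}$ | $\hat a$ | $\hat b$ | $\hat r$ | $\hat s$ | each $e_i$ |
|---|---|---|---|---|---|
| Probability | $0.4$ | $0.4$ | $0.08$ | $0.08$ | $0.04/m$ |

**Remark 2.1** In Algorithm 2.2, the matrices $B_k$, $B_k^{-1}$ and $H_k$ change by rank at most four. The work outside the subproblems is therefore $O(m^2)$ per iteration. Neither algorithm keeps $H_k$ or $H_k^{-1}$ bounded.

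## 3 Convergence Analysis

Fix any $(x^*,y^*,\lambda^*)\in\mathcal W^*$. At a state $(y,\lambda,B)$, define

$$p=B^{-1}(y^*-y),\qquad q=B^T(\lambda-\lambda^*),\qquad E=\|p\|^2+\|q\|^2,$$

$$\Delta=\langle A\tilde x-y^*,\lambda^*-\mu\rangle+\langle\tilde y-y^*,\nu-\lambda^*\rangle.$$

At iteration $k$, the quantity $E$ is the error $E_k$ of Sect. 1.

**Lemma 3.1** We have

$$0\le L(\tilde x,\tilde y,\lambda^*)-L^*\le\Delta,\qquad \langle r,p\rangle+\langle s,q\rangle=\rho^2+\Delta, \tag{3.1}$$

$$\tfrac12\rho^2+\Delta\le E,\qquad |L(\tilde x,\tilde y,\lambda)-L^*|\le2E. \tag{3.2}$$

*Proof* Introduce the convex functions

$$F(\eta)=\inf\{f(x)+\langle\lambda,Ax\rangle: Ax=y+B\eta\},\qquad G(\eta)=g(y+B\eta)-\langle\lambda,y+B\eta\rangle.$$

The optimality conditions of (2.1), (2.2) and (1.1) give

$$\xi-X(\xi)\in\partial F(X(\xi)),\quad \xi-Y(\xi)\in\partial G(Y(\xi)),\quad q\in\partial F(p),\quad -q\in\partial G(p). \tag{3.3}$$

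The infima defining $F(X(\xi))$ and $F(p)$ are attained at $x(\xi)$ and $x^*$. Hence $F(X_0)+G(Y_0)=L(\tilde x,\tilde y,\lambda)$ and $F(p)+G(p)=L^*$. Put

$$D_1^F=F(p)-F(X_0)+\langle X_0,p-X_0\rangle,\qquad D_2^F=F(X_0)-F(p)-\langle q,X_0-p\rangle.$$

Define $D_1^G,D_2^G$ in the same way, with $(G,Y_0,-q)$ in place of $(F,X_0,q)$. All four numbers are nonnegative by (3.3). The sums $D_i=D_i^F+D_i^G$ are

$$\begin{aligned}D_1&=L^*-L(\tilde x,\tilde y,\lambda)+\langle r,p\rangle-\rho^2,\\ D_2&=L(\tilde x,\tilde y,\lambda)-L^*+\langle s,q\rangle=L(\tilde x,\tilde y,\lambda^*)-L^*.\end{aligned} \tag{3.4}$$

Also,

$$D_1+D_2=\langle X_0-p,-X_0-q\rangle+\langle Y_0-p,-Y_0+q\rangle=\Delta.$$

This proves (3.1). By (3.1) and (2.3),

$$\|p-\tfrac12r\|^2+\|q-\tfrac12s\|^2=E-\tfrac12\rho^2-\Delta, \tag{3.5}$$

which gives the first part of (3.2). It follows that $\|r\|,\|s\|\le2\sqrt E$. Finally, (3.4) places $L(\tilde x,\tilde y,\lambda)-L^*$ between $-\langle s,q\rangle$ and $\langle r,p\rangle$. ∎

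The next lemma is the main estimate of the paper.

**Lemma 3.2** Let $\rho>0$, and let $\theta$ be any unit vector. Then $\|a\|,\|b\|,\|h\|\le1$. Moreover, whenever $\|p'-p\|^2+\|q'-q\|^2\le\rho^2/2$, we have

$$\langle p',\Gamma_1p'\rangle+\langle q',\Gamma_2q'\rangle\le2000\rho^2. \tag{3.6}$$

*Proof* For $\|\xi\|=t$, put $u(\xi)=X(\xi)-X_0$ and $v(\xi)=Y(\xi)-Y_0$. Monotonicity of $\partial F$ gives $\langle u,\xi-u\rangle\ge0$, that is, $\|u-\xi/2\|\le t/2$. Consequently,

$$\|u\|\le t,\qquad\|\xi-u\|\le t,\qquad\langle u,\xi-u\rangle\le t^2/4. \tag{3.7}$$

The same bounds hold for $v$. Thus the four vectors

$$u(\pm t\theta)/t\mp\theta/2,\qquad v(\pm t\theta)/t\mp\theta/2$$

have norm at most $1/2$. The first two add up to $a$, the last two add up to $b$, and $2h$ is a signed sum of all four. This proves the first assertion.

Write $X=X(\xi)$. By (3.3),

$$F(p)\ge F(X)+\langle\xi-X,p-X\rangle,\qquad F(X)\ge F(X_0)-\langle X_0,X-X_0\rangle.$$

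Adding these inequalities and using (3.7), we obtain

$$D_1^F\ge\langle\xi-u,p-X\rangle\ge\langle\xi-u,p\rangle-t\|X_0\|-t^2/4. \tag{3.8}$$

Likewise, (3.3) gives

$$F(X)\ge F(p)+\langle q,X-p\rangle,\qquad F(X_0)\ge F(X)+\langle\xi-X,X_0-X\rangle,$$

and hence

$$D_2^F\ge\langle u,q-\xi+X\rangle\ge\langle u,q\rangle-t\|X_0\|-t^2/4. \tag{3.9}$$

Both estimates hold for $G$, with $(v,Y_0,-q)$ in place of $(u,X_0,q)$. Add (3.8) to its analogue at $\xi$, and add (3.9) to its analogue at $-\xi$. This yields

$$\langle2\xi-u(\xi)-v(\xi),p\rangle\le D_1+\sqrt2\,t\rho+t^2/2,$$

$$\langle u(\xi)-v(-\xi),q\rangle\le D_2+\sqrt2\,t\rho+t^2/2.$$

Take $\xi=\pm t\theta$ and divide by $t$. The vectors paired with $p$ and $q$ become

$$\pm(\theta-h)-\tfrac12(a+b)\qquad\text{and}\qquad\pm(\theta+h)+\tfrac12(a-b).$$

Their norms are at most $2$ by (3.7), so replacing $p,q$ by $p',q'$ costs at most $\sqrt2\rho$ in each inequality. Since $t/2+2\sqrt2\rho\le11\rho$, we get

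$$|\langle\theta-h,p'\rangle|\le\tfrac12\langle a+b,p'\rangle+D_1/t+11\rho,$$

$$|\langle\theta+h,q'\rangle|\le\tfrac12\langle b-a,q'\rangle+D_2/t+11\rho.$$

Square both inequalities, using $(\sigma_1+\sigma_2+\sigma_3)^2\le\frac43\sigma_1^2+8\sigma_2^2+8\sigma_3^2$, and add them. As $D_1^2+D_2^2\le\Delta^2$, the result is

$$\langle\theta-h,p'\rangle^2+\langle\theta+h,q'\rangle^2\le\tfrac13\langle a+b,p'\rangle^2+\tfrac13\langle a-b,q'\rangle^2+\frac{8\Delta^2}{t^2}+1936\rho^2.$$

By (2.3), $\langle r,p-p'\rangle+\langle s,q-q'\rangle\le\rho^2$. Hence (3.1) gives $0\le\Delta\le\langle r,p'\rangle+\langle s,q'\rangle$. By Cauchy–Schwarz,

$$\frac{8\Delta^2}{t^2}\le\frac{16\rho^2}{t^2}\big(\langle\hat r,p'\rangle^2+\langle\hat s,q'\rangle^2\big)=\tfrac1{16}\big(\langle\hat r,p'\rangle^2+\langle\hat s,q'\rangle^2\big).$$

This proves (3.6). ∎

### 3.1 Convergence of Algorithm 2.1

**Theorem 3.1** Suppose that $\mathcal W^*\neq\emptyset$ and that the subproblems (2.1) are solvable. Then Algorithm 2.1 is well defined. Suppose it completes $k\ge1$ iterations without stopping, and let $j(k)$ maximize $\alpha_j$ over $0\le j<k$. For every saddle point,

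$$E_{j(k)}\le8\,e^{-\kappa k/(8m)}E_0,\qquad \min_{j<k}\big(\tfrac14\rho_j^2+\Delta_j\big)\le\frac8k\,e^{-\kappa k/(8m)}E_0. \tag{3.10}$$

By (3.2), the first bound also controls the error in the Lagrangian value. The second retains a dimension-free $O(1/k)$ estimate when $k$ is small compared with $m$.

*Proof* Lemma 3.2 gives $\Gamma_i\succeq-2I$. Therefore $P_k+\kappa\alpha_k\Gamma_i$ is positive definite, and Step 4 is well defined. Put

$$V_k=\|p\|_{P_k}^2+\|q\|_{P_k}^2,$$

so that $V_0=E_0$ and $V_k\ge\alpha_kE_k$. We show that $V_k$ decreases while $P_k$ grows.

*Decrease of $V_k$.* After Step 3, the errors in the old coordinates are $p'=p-\frac12Wr$ and $q'=q-\frac12Ws$. Since $0\prec W\preceq I$, they satisfy the hypothesis of Lemma 3.2. Moreover, (3.1) and (2.3) give

$$\|p'\|_{P_k}^2+\|q'\|_{P_k}^2\le V_k-\alpha_k(\tfrac12\rho^2+\Delta).$$

In the new coordinates the errors are $M^{-1}p'$ and $M^Tq'$. By construction,

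$$M^TC_1C_1^TM=P_{k+1},\qquad MP_{k+1}M^T=C_2C_2^T.$$

It follows from (3.6) that

$$\begin{aligned}V_{k+1}&=\|p'\|_{P_k}^2+\|q'\|_{P_k}^2+\kappa\alpha_k\big(\langle p',\Gamma_1p'\rangle+\langle q',\Gamma_2q'\rangle\big)\\ &\le V_k-\alpha_k(\tfrac14\rho_k^2+\Delta_k).\end{aligned} \tag{3.11}$$

*Growth of $P_k$.* From (2.5),

$$\Gamma_1+\Gamma_2=2\theta\theta^T+2hh^T-\tfrac23(aa^T+bb^T)-\tfrac1{16}(\hat r\hat r^T+\hat s\hat s^T). \tag{3.12}$$

Let $Z_i=W^{1/2}\Gamma_iW^{1/2}$. Since $W\theta=\theta$ and $W\preceq I$,

$$\operatorname{tr}(Z_1+Z_2)\ge2-\tfrac43-\tfrac18=\tfrac{13}{24}.$$

Each $\Gamma_i$ is a difference of two positive semidefinite matrices, with traces at most $4$ and $\frac43+\frac1{16}$. Hence

$$\|Z_i\|_F^2\le\|\Gamma_i\|_F^2\le4^2+(\tfrac43+\tfrac1{16})^2\le18.$$

Apply $\ln(1+\sigma)\ge\sigma-\sigma^2$, valid for $|\sigma|\le1/2$, to the eigenvalues of $\kappa Z_i$. We obtain

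$$2\ln\frac{\det P_{k+1}}{\det P_k}=\sum_{i=1}^2\ln\det(I+\kappa Z_i)\ge\tfrac{13}{24}\kappa-36\kappa^2\ge\frac\kappa2.$$

Thus $\det P_k\ge e^{\kappa k/4}$. On the other hand, (3.12) gives $\operatorname{tr}(\Gamma_1+\Gamma_2)\le4$, and so

$$\operatorname{tr}P_{k+1}=\operatorname{tr}(O_1^TC_1^TC_2O_2)\le\tfrac12\big(\|C_1\|_F^2+\|C_2\|_F^2\big)\le\operatorname{tr}P_k+2\kappa\alpha_k.$$

By the arithmetic-geometric mean inequality,

$$m\,e^{\kappa k/(4m)}\le\operatorname{tr}P_k\le m+2\kappa\sum_{j<k}\alpha_j.$$

Since $e^\sigma-1\ge\sigma e^{\sigma/2}$ for $\sigma\ge0$, we conclude that

$$\sum_{j<k}\alpha_j\ge\frac k8\,e^{\kappa k/(8m)}. \tag{3.13}$$

The first bound in (3.10) follows from (3.13) and $\alpha_jE_j\le V_j\le E_0$. The second follows from (3.13) on summing (3.11). ∎

### 3.2 Convergence of Algorithm 2.2

If Algorithm 2.2 stops at iteration $k$, it has found a saddle point. In that case we set $E_j=0$ for all $j\ge k$.

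**Theorem 3.2** Suppose that $\mathcal W^*\neq\emptyset$ and that the subproblems (2.1) are solvable. For every saddle point and every $k\ge0$, Algorithm 2.2 satisfies

$$\mathbb E[E_k]\le2\,e^{-\kappa k/(30m)}E_0.$$

*Proof* Condition on the past at an iteration $k$ with $\rho>0$. Define

$$Q_k=\langle\theta_k,p\rangle^2+\langle\theta_k,q\rangle^2,\qquad V_k=E_k-0.9\kappa Q_k.$$

Then $E_k/2\le V_k\le E_k$. Let $p'=p-r/2$ and $q'=q-s/2$, so that $\|p'-p\|^2+\|q'-q\|^2=\rho^2/2$. Write

$$N(v)=\langle v,p'\rangle^2+\langle v,q'\rangle^2,\qquad Z=N(\theta)+N(h)+N(a)+N(b).$$

Expanding (3.6) gives

$$\begin{aligned}\langle p',Sp'\rangle-\langle q',Sq'\rangle\ge{}&N(\theta)+N(h)-\tfrac13\big(N(a)+N(b)\big)\\&-\tfrac1{16}\big(N(\hat r)+N(\hat s)\big)-2000\rho^2.\end{aligned} \tag{3.14}$$

The vectors $\theta,h,a,b$ have norm at most one. Hence $\|S\|\le3$, the matrix $M$ is invertible, and Cauchy–Schwarz gives

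$$\|Sp'\|^2+\|Sq'\|^2\le3Z.$$

The new errors are $p^+=M^{-1}p'$ and $q^+=Mq'$. Every eigenvalue $\sigma$ of $\kappa S/2$ has $|\sigma|\le 2\kappa$, and therefore satisfies

$$(1+\sigma)^{\pm2}\le1\pm2\sigma+4\sigma^2,\qquad|(1+\sigma)^{\pm1}-1|\le1.1|\sigma|.$$

The first of these inequalities, together with (3.5) and (3.14), yields

$$\begin{aligned}E_{k+1}\le{}&E_k-0.3\rho^2-\Delta-\kappa\big(N(\theta)+N(h)\big)\\&+\tfrac\kappa3\big(N(a)+N(b)\big)+\tfrac\kappa{16}\big(N(\hat r)+N(\hat s)\big)+3\kappa^2Z.\end{aligned} \tag{3.15}$$

The second yields $\|p^+-p'\|^2+\|q^+-q'\|^2\le\kappa^2Z$.

The distribution of $\theta_{k+1}$ is designed to offset the positive terms in (3.15). Since $(\sigma_1+\sigma_2)^2\ge0.95\sigma_1^2-19\sigma_2^2$, every unit vector $v$ satisfies

$$\langle v,p^+\rangle^2+\langle v,q^+\rangle^2\ge0.95N(v)-19\kappa^2Z.$$

Apply this to $\hat a,\hat b,\hat r,\hat s$, noting that $N(\hat a)\ge N(a)$ and $N(\hat b)\ge N(b)$. The coordinate vectors contribute exactly $0.04E_{k+1}/m$ to the expectation of $Q_{k+1}$. Thus

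$$\mathbb E[Q_{k+1}]\ge0.38\big(N(a)+N(b)\big)+0.076\big(N(\hat r)+N(\hat s)\big)-19\kappa^2Z+\frac{0.04}mE_{k+1}. \tag{3.16}$$

Subtract $0.9\kappa$ times (3.16) from (3.15). Since $0.9\cdot0.38>\frac13+0.008$ and $0.9\cdot0.076>\frac1{16}$, we obtain

$$\begin{aligned}\mathbb E[V_{k+1}]+\frac{0.036\kappa}mE_{k+1}\le{}&E_k-0.3\rho^2-\kappa\big(N(\theta)+N(h)\big)\\&-0.008\kappa\big(N(a)+N(b)\big)+4\kappa^2Z\\ \le{}&E_k-0.3\rho^2-0.945\kappa N(\theta).\end{aligned}$$

Finally, $(\sigma_1+\sigma_2)^2\le1.05\sigma_1^2+21\sigma_2^2$ gives $Q_k\le1.05N(\theta)+10.5\rho^2$. The last line of the display is therefore at most $V_k$. Since $V_{k+1}\le E_{k+1}$,

$$\Big(1+\frac{0.036\kappa}m\Big)\mathbb E[V_{k+1}]\le V_k.$$

This inequality remains true when $V_j$ is set to zero from termination onward. Take total expectations, iterate, and use $1+0.036\kappa/m\ge e^{\kappa/(30m)}$. ∎

## 4 Euclidean Error Bounds

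The matrices $H_k$ may degenerate, so a small $E_k$ does not by itself bound the Euclidean infeasibility. To obtain such a bound, we use the algorithms to compute one long step of the proximal method of multipliers [1].

Fix $w^0=(x^0,y^0,\lambda^0)$ and $0<\delta\le1$. Put

$$w_\delta=(x_\delta,y_\delta,\lambda_\delta)=(I+\delta^{-1}T)^{-1}w^0,\qquad R_\delta=\|w^0-w_\delta\|.$$

Firm nonexpansiveness of the resolvent gives $R_\delta\le\operatorname{dist}(w^0,\mathcal W^*)$. Consider the problem

$$\min\ f_\delta(x)+g_\delta(v)\qquad\text{s.t.}\quad Ax=v, \tag{4.1}$$

where

$$f_\delta(x)=f(x)+\tfrac\delta2\|x-x^0\|^2,$$

$$g_\delta(v)=\min_y\Big\{g(y)+\tfrac\delta2\|y-y^0\|^2+\langle\lambda^0,v-y\rangle+\tfrac1{2\delta}\|v-y\|^2\Big\}.$$

The function $g_\delta$ is finite, convex and differentiable. The minimizer $y$ and the gradient $\nu=\nabla g_\delta(v)$ are characterized by

$$v=y+\delta(\nu-\lambda^0),\qquad \nu\in\partial g(y)+\delta(y-y^0). \tag{4.2}$$

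Hence (4.1) has the unique saddle point $(x_\delta,v_\delta,\lambda_\delta)$, where $v_\delta=y_\delta+\delta(\lambda_\delta-\lambda^0)$.

The $x$-subproblems of (4.1) contain the proximal matrix $\delta I$, so they are always solvable. In the other subproblem, eliminating $v$ leaves $g(y)$ plus a quadratic with Hessian $\delta I+(H^{-1}+\delta I)^{-1}$. Each subproblem thus still consists of one original function and a convex quadratic.

A proximal step for (4.1) returns $(\tilde x,\tilde v,\mu,\nu)$. We associate with it the vector $\tilde y=\tilde v-\delta(\nu-\lambda^0)$.

**Algorithm 4.1**

*Step 1.* Apply Algorithm 2.1 or 2.2 to (4.1), starting from $(y^0,\lambda^0)$ and $B_0=I$, for

$$K=\Big\lceil\frac{120m}\kappa\ln\frac6\delta\Big\rceil$$

iterations. Select iterate $j(K)$ for Algorithm 2.1 and iterate $K$ for Algorithm 2.2. If the algorithm stops earlier, select its final iterate.

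*Step 2.* Let $(\tilde x,\tilde v,\mu,\nu)$ be the result of the proximal step at the selected iterate. Perform one more proximal step for (4.1), at the state $(\tilde v,\nu,I)$. Denote its result by primes, and output $\bar w=(\tilde x',\tilde y',\mu')$.

**Theorem 4.1** Let $f$ and $g$ be closed, proper and convex, and let $A$ be arbitrary. With Algorithm 2.1 in Step 1,

$$\|\bar w-w_\delta\|\le\delta R_\delta,\qquad\operatorname{dist}(0,T(\bar w))\le2\delta R_\delta.$$

With Algorithm 2.2, the same bounds hold for the root mean squares of the left-hand sides.

*Proof* The quantities $E$ and $\Delta$ now refer to (4.1). For any proximal step, put $\tilde w=(\tilde x,\tilde y,\nu)$. Strong convexity of $f_\delta$ and (4.2) give

$$\begin{aligned}\Delta&\ge\delta\|\tilde x-x_\delta\|^2+\langle\tilde y-y_\delta,\nu-\lambda_\delta\rangle+\delta\|\nu-\lambda_\delta\|^2\\&\ge\delta\|\tilde w-w_\delta\|^2.\end{aligned}$$

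By (3.2), therefore,

$$\|\tilde w-w_\delta\|^2\le E/\delta. \tag{4.3}$$

Also, whenever $v=y+\delta(\nu-\lambda^0)$, we have

$$\|v-v_\delta\|^2+\|\nu-\lambda_\delta\|^2\le3\big(\|y-y_\delta\|^2+\|\nu-\lambda_\delta\|^2\big). \tag{4.4}$$

In particular, $E_0\le3R_\delta^2$.

By Theorem 3.1 and the choice of $K$, the selected iterate has $E\le\delta^4E_0/81$. This includes early termination, since the saddle point of (4.1) is unique. By (4.3) and (4.4), the error at the state $(\tilde v,\nu,I)$ satisfies

$$E'\le3E/\delta\le\delta^3R_\delta^2/9. \tag{4.5}$$

At that state the metric is Euclidean. Thus (2.3) and (3.2) give

$$\|\mu'-\nu'\|^2+\|A\tilde x'-\tilde v'\|^2\le4E'.$$

Together with (4.3), this implies

$$\|\bar w-w_\delta\|\le\sqrt{E'/\delta}+2\sqrt{E'}\le3\sqrt{E'/\delta}.$$

The optimality conditions of the last two subproblems show that

$$\delta(w^0-\tilde w')+(0,\ \nu'-\mu',\ \tilde v'-A\tilde x')\in T(\bar w).$$

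Hence

$$\operatorname{dist}(0,T(\bar w))\le\delta\big(R_\delta+\sqrt{E'/\delta}\big)+2\sqrt{E'}\le\delta R_\delta+3\sqrt{E'}.$$

Both claims now follow from (4.5). For Algorithm 2.2, Theorem 3.2 gives (4.5) in expectation, and Minkowski's inequality completes the proof. ∎

A proximal point step with parameter $1/\delta$ can thus be approximated, to relative accuracy $\delta$, in $O(m\log(2/\delta))$ parallel iterations. The accuracy need not be fixed in advance.

**Corollary 4.1** Suppose that $\mathcal W^*\ne\emptyset$. Run Algorithm 4.1 from the same $w^0$ with $\delta_i=2^{-2^i}$, $i=0,1,\dots$, counting each run at its full length. Once the first run is complete, let $\bar w^k$ be the latest output after $k$ iterations in total. With Algorithm 2.1 in Step 1, the following hold.

i) There is an absolute constant $c>0$ such that

$$\operatorname{dist}(0,T(\bar w^k))\le2e^{-ck/m}\operatorname{dist}(w^0,\mathcal W^*).$$

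ii) The outputs converge to the projection $w^\infty$ of $w^0$ onto $\mathcal W^*$.

iii) If $f$ and $g$ are semialgebraic, there are $C,\gamma>0$, depending on the problem and on $w^0$, such that $\|\bar w^k-w^\infty\|\le Ce^{-c\gamma k/m}$.

With Algorithm 2.2, these statements hold in root mean square.

*Proof* Run $i$ takes at most $C_0m2^i$ iterations, with $C_0$ absolute. If it is the last completed run, then $k\le4C_0m2^i$. Hence $\delta_i\le e^{-ck/m}$ with $c=(\ln2)/(4C_0)$, and i) follows from Theorem 4.1.

For a maximal monotone operator that has a zero, the curve $w_\delta$ tends to $w^\infty$ as $\delta\downarrow0$ [23, Chap. 23]. The first bound of Theorem 4.1 then gives ii).

If $f$ and $g$ are semialgebraic, so is the function $\delta\mapsto\|w_\delta-w^\infty\|$. A semialgebraic function of one variable that tends to zero as $\delta\downarrow0$ is $O(\delta^\gamma)$ for some $\gamma\in(0,1]$ [24, Sect. 2.6]. This gives iii). ∎

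## 5 Conclusion

The freedom to vary the penalty matrix is enough to make parallel proximal decomposition converge linearly. Four additional subproblems per iteration determine a suitable update. The resulting rate depends only on the number of coupling constraints. With regularization, it applies to the KKT residual of every problem (1.1) that has a saddle point.

The results count exact subproblem solves in exact arithmetic. The matrices $H_k$ are dense and may become ill-conditioned, so a subproblem can be much harder than a Euclidean proximal step. The constants are conservative, and we have not tested the methods numerically. We prove no lower bound for methods with matrix-valued penalties.
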